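\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\T}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathbb V\mathrm{ar}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\allowdisplaybreaks

\title{A Rearrangement Inequality for Subcritical Hawkes Processes with Arbitrary Baseline, with Application to Gaussian Approximation and Moderate Deviations}
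\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a subcritical linear Hawkes process can fluctuate in a window when only the mean number of points in the window is known, the baseline, the shape of the kernel and the window being arbitrary. The extremal law in the convex order is a compound Poisson law built on the Yaglom distribution. In particular, for branching ratio $h$ the supremum of the variance-to-mean ratio is $(1+h)/(1-h)^2$. This follows from a sharp rearrangement inequality for non-negative linear statistics of subcritical Galton-Watson cluster processes in which, given the family tree, the law of each location depends only on the generation and on the position of the ancestor. When the offspring law has an exponential moment, we characterize by an integral test the weights $W\ge1$ for which, after rescaling, a compound Poisson random measure dominates every such process on all windows simultaneously. Exponential tails just fail the test. Under moment conditions we deduce Gaussian approximation bounds and moderate deviations which are uniform in the baseline and in the window. For Hawkes processes and bounded test functions, our bounds in terms of the variance have the optimal order in $1-h$. A counterexample shows that the condition on the locations cannot be dropped.
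\end{abstract}

\section{Introduction}

A linear Hawkes process is a superposition of Galton-Watson families whose ancestors form a Poisson process \cite{HO}. In many applications the ancestors are in one place and the observer is in another: one counts the late aftershocks of an earthquake, or the cases of a disease far from the region where it was imported. The theory of fluctuations has mostly been developed in the opposite situation. Central limit theorems and their rates \cite{BDHM,HHKR,KPR}, moderate deviations \cite{Zhu} and exponential inequalities \cite{Le1,Le2,RR} are available for a constant baseline, and there are extensions to locally stationary models \cite{CMR,DGL,RSS}.

Khabou and Torrisi \cite{KT} let the region $B$ of the ancestors and the window $C$ be two unrelated Borel sets. For their generalized Hawkes processes with baseline $\lambda\one_B$, they state Gaussian approximation bounds of order $(\lambda\Leb(B\cap C))^{-1/2}$, with constants which do not depend on the geometry of the families. These bounds are void if $B$ and $C$ are disjoint, however many points fall in $C$. This suggests the question studied here: \emph{what can be said about the number of points in a window from its mean alone, wherever the ancestors are?}

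The usual argument bounds the contribution of a family by its total size. It cannot answer the question, because a point seen far from $B$ may belong to an arbitrarily late generation, and hence to an arbitrarily large family. We show that a worst case nevertheless exists, and we identify it (Theorems \ref{thm:main} and \ref{thm:count}). It is governed by the Yaglom limit of the branching process, and it is strictly worse than the stationary case. We then study the same problem for all windows at once, where a logarithmic obstruction appears (Theorem \ref{thm:test}). The results require that the displacements do not look at the family tree, in the sense of Definition \ref{def:blind}. Classical and spatial Hawkes processes satisfy this condition. Without it, even $\lambda\Leb(B\cap C)\to\infty$ does not imply a central limit theorem (Proposition \ref{prop:counter}), so some statements in \cite{KT} need an additional hypothesis.

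Section \ref{sec:model} describes the models and Section \ref{sec:informal} summarizes the results. The rearrangement inequality is proved in Section \ref{sec:rearr} and the integral test in Section \ref{sec:test}. Sections \ref{sec:compound} and \ref{sec:hawkes} contain the applications to Gaussian approximation and moderate deviations, the counterexample and a comparison with earlier work. The proofs of four lemmas are collected in Section \ref{sec:lemmas}.

\section{Hawkes processes with arbitrary baseline}\label{sec:model}

Throughout, $P$ is a random variable with values in $\{0,1,\ldots\}$ and mean $h\in(0,1)$, and $\T$ is a Galton-Watson tree with one ancestor and the offspring law of $P$. We write $|v|$ for the generation of $v\in\T$ and $K_n$ for the size of generation $n$, and we set
\[
Z^{(k)}:=\sum_{n\ge k}K_n,\qquad Z:=Z^{(0)}.
\]
The integral of a function $f$ with respect to a measure $\rho$ is denoted by $\rho(f)$.

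\subsection{Generalized Hawkes processes with blind displacements}

Let $\X$ be a measurable space and $\Lambda$ a $\sigma$-finite measure on $\X$, the \emph{baseline}. For $x\in\X$, let $\P_x$ be the law, measurable in $x$, of a family $(\T,(X_v)_{v\in\T})$, where $\T$ is as above and $X_v\in\X$ is the location of $v$. To each point $x$ of a Poisson process with mean measure $\Lambda$ we attach an independent family with law $\P_x$. The point process $N$ of all the locations, counted with multiplicity, is called a \emph{generalized Hawkes process}. The name comes from \cite{KT}, where $\X=\R^d$ and $\P_x$ is a translate of $\P_0$.

\begin{Definition}\label{def:blind}
We say that $N$ is \emph{blind} if there are Markov kernels $\pi_0,\pi_1,\ldots$ on $\X$ such that
\[
\P_x(X_v\in\cdot\mid\T)=\pi_{|v|}(x,\cdot)\quad\text{on the event }\{v\in\T\},\quad\text{for all $x$ and $v$.}
\]
\end{Definition}

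Only one-dimensional conditional laws are prescribed, so the locations may depend on one another in any way. The mean measure of a blind process is
\[
\rho=\sum_{n\ge0}h^n\Lambda\pi_n.
\]

We call $N$ a \emph{Hawkes process} if $P$ is Poisson distributed, the root is located at $x$ and, given the tree, the children of an individual located at $y$ are placed independently with law $\pi(y,\cdot)$, for some Markov kernel $\pi$. A Hawkes process is blind, with $\pi_n=\pi^n$. Its fertility kernel is $\Gamma:=h\pi$. Classical and spatial Hawkes processes correspond to $\Gamma(x,\dd y)=g(y-x)\dd y$. Kernels with $\Gamma(x,\X)\le h$ for all $x$ are included, by adding to $\X$ an absorbing point at which all test functions vanish.

\subsection{Two reference processes}\label{sec:ref}

\noindent$(i)$ For $T>0$, the \emph{dilation process} $D_T$ on $(0,\infty)$ has as baseline the Lebesgue measure on $(hT,T]$, and $X_v=h^{|v|}x$. It is blind. The mean measure of its $n$th generation is the Lebesgue measure on $(h^{n+1}T,h^nT]$, and so the mean measure of $D_T$ is the Lebesgue measure on $(0,T]$.

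\noindent$(ii)$ For $\eta>0$ and an integer $m\ge0$, put $\delta:=1/(m+1)$. The \emph{ladder process} $L_{\eta,m}$ on $\R$ has baseline $(\eta/\delta)\one_{(0,\delta)}(x)\dd x$. The displacements from parent to child are independent of each other and of the tree, and uniform on $(1,1+\delta)$. This process is blind, and it is a classical Hawkes process if $P$ is Poisson distributed. For $n\le m$, generation $n$ lies in $(n,n+1)$. All later generations lie in $(m+1,\infty)$.

\subsection{Compound Poisson laws and the Yaglom limit}\label{sec:yaglom}

If $\nu$ is a measure on $\R^r\setminus\{0\}$ with $\int|a|\nu(\dd a)<\infty$, we denote by $\CP(\nu)$ the law of the sum of the points of a Poisson process with mean measure $\nu$, and we call $\nu$ its L\'evy measure. Mass at the origin is always discarded. For $r=1$, the $m$th cumulant of $\CP(\nu)$ is $\int a^m\nu(\dd a)$ whenever this integral converges absolutely. If $f:\X\to\R^r$ is $\rho$-integrable, then $N(f)$ has law $\CP(\nu_f)$, where
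\[
\nu_f:=\int_\X\P_x\Big(\sum_{v\in\T}f(X_v)\in\cdot\Big)\Lambda(\dd x).
\]
We write $\nu_C$ when $f=\one_C$.

For integrable random vectors, $X\cx X'$ means that $\E\Phi(X)\le\E\Phi(X')$ for every real-valued convex function $\Phi$. We put $\Phi_c(a):=(a-c)_+$, and we denote by $\mathcal C_0$ the set of convex functions $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. Each element of $\mathcal C_0$ is a mixture, with respect to a positive measure, of the functions $\Phi_c$, $c\ge0$. On $[0,\infty)$, each convex $\Phi:\R\to\R$ is the sum of an affine function and an element of $\mathcal C_0$.

We shall use the following classical facts (see \cite{HSV} and \cite[Chapter I]{AN}). The sequence $h^{-k}\P(K_k>0)$ is non-increasing, and its limit $\kappa$ is positive if and only if
\begin{equation}\label{eq:LlogL}
\E[P\log^+P]<\infty.
\end{equation}
The law of $K_k$ given $K_k>0$ converges to a probability law on the positive integers, the Yaglom law, whose mean is $1/\kappa$ under \eqref{eq:LlogL}. We denote by $Y$ the total progeny of a Galton-Watson process whose initial population has the Yaglom law. Under \eqref{eq:LlogL},
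\[
\E Y=\frac1{\kappa(1-h)}.
\]

\section{Informal description of the results}\label{sec:informal}

In $(i)$--$(iv)$ the process $N$ is blind, its offspring law is fixed and its baseline is arbitrary.

\noindent$(i)$ Among all the statistics $N(f)$, with $f\ge0$ integrable and of prescribed distribution under $\rho$, the largest fluctuations are obtained by evaluating the decreasing rearrangement of $f$ on $D_T$ and letting $T\to\infty$; see Theorem \ref{thm:main}.

\noindent$(ii)$ Under \eqref{eq:LlogL}, the counts $N(C)$ with a given mean have a least upper bound in the convex order, namely a Poisson sum of copies of $Y$. If \eqref{eq:LlogL} fails, they have no upper bound; see Theorem \ref{thm:count}. This gives the optimal bounds on the variance, the void probability and the Laplace transform; see Corollary \ref{cor:sharp}.

\noindent$(iii)$ Suppose that $P$ has an exponential moment, and let $W\ge1$ be integrable. A compound Poisson random measure with mean measure $\rho$ and weights distributed as a suitable fixed multiple of $W$ dominates every $N$, jointly over all test functions, if and only if
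\begin{equation}\label{eq:test}
\int_1^\infty\frac1{x^2}\log\frac{\E W}{\E[W\one_{\{W>x\}}]}\,\dd x<\infty;
\end{equation}
see Theorem \ref{thm:test}.

\noindent$(iv)$ Attach i.i.d.\ marks to the points. Under second moment conditions, the sum of the marks in $C$ is asymptotically Gaussian if and only if $\rho(C)\to\infty$. Third moments give the rate $\rho(C)^{-1/2}$, and exponential moments give moderate deviations on all scales $o(\rho(C)^{1/2})$; see Corollaries \ref{cor:gauss} and \ref{cor:mdp}.

\noindent$(v)$ For a Hawkes process and an integrable $f$ with values in $[-1,1]$, the distance from the standardized $N(f)$ to the Gaussian law is at most $26(1-h)^{-2}(\Var N(f))^{-1/2}$. The factor $(1-h)^{-2}$ is optimal; see Theorem \ref{thm:hawkes} and Remark \ref{re:opt}.

The proof of $(i)$ consists of three operations, each of which increases the fluctuations. All the members of a generation are given the same value of $f$. The large values are moved to the late generations. Finally, the ancestors are pooled into a single scale invariant population.

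\section{The rearrangement inequality}\label{sec:rearr}

\subsection{Non-negative linear statistics}

For a measurable $f\ge0$ with $\rho(f)<\infty$, let
\[
f^*(t):=\inf\{y\ge0:\rho(f>y)\le t\},\qquad t>0,
\]
be its decreasing rearrangement with respect to the mean measure. Then $\int_0^\infty f^*(t)\dd t=\rho(f)$.

\begin{Theorem}\label{thm:main}
Let $N$ be blind and let $f\ge0$ satisfy $\rho(f)<\infty$. For every convex $\Phi:\R\to\R$,
\begin{equation}\label{eq:main}
\E\Phi(N(f))\le\lim_{T\to\infty}\E\Phi(D_T(f^*)).
\end{equation}
The limit exists in $(-\infty,+\infty]$. It is the supremum of the left-hand side over all such pairs $(N,f)$ with the same offspring law and the same $f^*$. Moreover, if $\nu_T$ is the L\'evy measure of $D_T(f^*)$ and $\Phi\in\mathcal C_0$, then $\nu_T(\Phi)$ is non-decreasing in $T$ and
\begin{equation}\label{eq:mainlevy}
\nu_f(\Phi)\le\lim_{T\to\infty}\nu_T(\Phi).
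\end{equation}
\end{Theorem}

We need three lemmas, proved in Section \ref{sec:lemmas}. The second is a form of Choquet's superadditivity theorem \cite{Ch,Ko}, and the third is the standard perturbation formula for Poisson processes (see \cite[Chapter 19]{LP}).

\begin{Lemma}\label{le:mono}
Let $(b_n)_{n\ge0}$ be non-negative numbers, $c\ge0$ and $A:=\{\sum_nb_nK_n>c\}$. Then $h^{-n}\E[K_n\one_A]$ is non-decreasing in $n$.
\end{Lemma}

\begin{Lemma}\label{le:choquet}
Let $j:[0,\infty)^r\to\R$ be continuous, positively homogeneous of degree one and supermodular, i.e., $j(t\vee t')+j(t\wedge t')\ge j(t)+j(t')$. For every $\tau\in(0,\infty)^r$ there is a linear form $\mathcal L$ such that $j\le\mathcal L$ on $[0,\infty)^r$ and $j(\tau)=\mathcal L(\tau)$.
\end{Lemma}

\begin{Lemma}\label{le:interp}
Let $\nu,\nu'$ be measures on $\R^r\setminus\{0\}$ with finite first moments, and let $S_t$ have law $\CP(t\nu+(1-t)\nu')$. For every Lipschitz function $\Psi$,
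\[
\E\Psi(S_1)-\E\Psi(S_0)=\int_0^1\E\int\big[\Psi(S_t+a)-\Psi(S_t)\big](\nu-\nu')(\dd a)\,\dd t.
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are five steps. In the first four, $c\ge0$ is fixed and we prove \eqref{eq:mainlevy} for $\Phi_c$, which is enough by Tonelli's theorem and monotone convergence.

\smallskip\noindent{\it Step 1: A homogeneous functional.}
For an integrable $q:(0,\infty)\to[0,\infty)$, set
\[
\varphi(s):=\E\Phi_c\Big(\sum_{n\ge0}K_nq(h^ns)\Big),\qquad J_T(q):=\int_{hT}^T\varphi(s)\dd s.
\]
Thus $J_T(f^*)=\nu_T(\Phi_c)$. Since $\Phi_c$ is $1$-Lipschitz and $\E K_n=h^n$,
\begin{equation}\label{eq:lip}
0\le J_T(q)\le\|q\|_{L^1},\qquad|J_T(q)-J_T(q')|\le\|q-q'\|_{L^1}.
\end{equation}
The variable $\sum_{n\ge1}K_nq(h^ns)$ is a sum of $K_1$ independent copies of $\sum_{n\ge0}K_nq(h^{n+1}s)$. As $\Phi_c$ is non-decreasing and superadditive on $[0,\infty)$, this gives $\varphi(s)\ge h\varphi(hs)$. Hence, for $T<T'$,
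\[
J_{T'}(q)-J_T(q)=\int_T^{T'}\big(\varphi(s)-h\varphi(hs)\big)\dd s\ge0.
\]
So $J(q):=\lim_{T\to\infty}J_T(q)$ exists, is non-decreasing in $q$ and satisfies \eqref{eq:lip}. For $\alpha>0$ we have $J_T(q(\cdot/\alpha))=\alpha J_{T/\alpha}(q)$, and therefore
\begin{equation}\label{eq:hom}
J(q(\cdot/\alpha))=\alpha J(q).
\end{equation}

\noindent{\it Step 2: Moving the large values to the late generations.}
To a bounded non-negative sequence $b=(b_n)_{n\ge0}$ we associate the function $\widetilde b:=\sum_nb_n\one_{(h^{n+1},h^n]}$ and its decreasing rearrangement $b^*$ with respect to the Lebesgue measure. We claim that
\begin{equation}\label{eq:det}
(1-h)\,\E\Phi_c\Big(\sum_{n\ge0}b_nK_n\Big)\le J(b^*).
\end{equation}
Let $A:=\{\sum_nb_nK_n>c\}$ and $\psi_n:=h^{-n}\E[K_n\one_A]\in[0,1]$. By Lemma \ref{le:mono}, the function $\widetilde\psi$ is non-increasing on $(0,\infty)$. Using first $\Phi_c(a)\ge(a-c)\one_A$ and then the Hardy-Littlewood inequality, we get
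\begin{align*}
J(b^*)\ge J_1(b^*)&\ge\sum_{n\ge0}h^n\psi_n\int_h^1b^*(h^ns)\dd s-c(1-h)\P(A)\\
&=\int_0^1\widetilde\psi(t)\,b^*(t)\dd t-c(1-h)\P(A)\\
&\ge\int_0^1\widetilde\psi(t)\,\widetilde b(t)\dd t-c(1-h)\P(A)
=(1-h)\,\E\Big[\Big(\sum_{n\ge0}b_nK_n-c\Big)\one_A\Big].
\end{align*}
This is \eqref{eq:det}.

\smallskip\noindent{\it Step 3: Supermodularity.}
Fix $0=y_0<y_1<\cdots<y_r$. For $t\in[0,\infty)^r$, put
\[
q_t:=\sum_{i=1}^r(y_i-y_{i-1})\one_{(0,t_i)},\qquad j(t):=J(q_t).
\]
By \eqref{eq:lip} and \eqref{eq:hom}, $j$ is continuous and positively homogeneous. For fixed $s$ and $\T$, the quantity $\sum_nK_nq_t(h^ns)$ has the form $\sum_ig_i(t_i)$ with non-decreasing functions $g_i$. A convex function of such a sum is supermodular in $t$. Integration and limits preserve this property, so $j$ satisfies the assumptions of Lemma \ref{le:choquet}.

\smallskip\noindent{\it Step 4: Proof of \eqref{eq:mainlevy}.}
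Assume first that $f$ takes its values in $\{y_0,\ldots,y_r\}$ and that $\rho(f=y_r)>0$. Then $f^*=q_\tau$, where $\tau_i:=\rho(f\ge y_i)\in(0,\infty)$. For $x\in\X$ and $u\in(0,1)$, define
\[
b_n(x,u):=\sum_{i=1}^r(y_i-y_{i-1})\one_{\{u<\pi_n(x,\{f\ge y_i\})\}},\qquad
t_i(x,u):=\sum_{n\ge0}h^n\one_{\{u<\pi_n(x,\{f\ge y_i\})\}}.
\]
The interval $(h^{n+1},h^n]$ has length $(1-h)h^n$, so the rearrangement associated with the sequence $b(x,u)$ is $q_{(1-h)t(x,u)}$. Also, $\int_\X\int_0^1t(x,u)\dd u\,\Lambda(\dd x)=\tau$ by the formula for $\rho$.

The function $b_n(x,\cdot)$ is non-increasing, and under the uniform law it is distributed as $f$ under $\pi_n(x,\cdot)$. Among finite sums of integrable random variables with given marginals, the comonotone sum is the largest in the convex order \cite{MN}. We apply this fact conditionally on $\T$, which is possible because $N$ is blind. Together with \eqref{eq:det} and \eqref{eq:hom}, it yields
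\[
\E_x\Phi_c\Big(\sum_{v\in\T}f(X_v)\Big)\le\int_0^1\E\Phi_c\Big(\sum_{n\ge0}b_n(x,u)K_n\Big)\dd u\le\int_0^1j(t(x,u))\dd u.
\]
With $\mathcal L$ as in Lemma \ref{le:choquet}, it follows that
\[
\nu_f(\Phi_c)\le\int_\X\int_0^1\mathcal L(t(x,u))\dd u\,\Lambda(\dd x)=\mathcal L(\tau)=j(\tau)=J(f^*).
\]
Since $\rho$-null sets play no role and the case $f=0$ is trivial, this covers all simple functions. For a general $f$, take simple functions $0\le f_k\uparrow f$. Then $\nu_{f_k}(\Phi_c)\uparrow\nu_f(\Phi_c)$ and $J(f_k^*)\le J(f^*)$.

\smallskip\noindent{\it Step 5: Proof of \eqref{eq:main} and of its optimality.}
For $y,a\ge0$ we have $\Phi_c(y+a)-\Phi_c(y)=\Phi_{(c-y)_+}(a)$. Thus, if $S$ and $S'$ have laws $\CP(\nu)$ and $\CP(\nu')$, with $\nu,\nu'$ carried by $(0,\infty)$, Lemma \ref{le:interp} gives
\begin{equation}\label{eq:stoploss}
\E\Phi_c(S)-\E\Phi_c(S')\le\sup_{0\le b\le c}\big(\nu(\Phi_b)-\nu'(\Phi_b)\big)_+.
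\end{equation}
Taking $(\nu,\nu')=(\nu_T,\nu_{T'})$ shows that $\E\Phi_c(D_T(f^*))$ is non-decreasing in $T$. Next take $(\nu,\nu')=(\nu_f,\nu_T)$. By \eqref{eq:mainlevy}, the continuous functions $b\mapsto(\nu_f(\Phi_b)-\nu_T(\Phi_b))_+$ decrease to zero as $T\to\infty$. By Dini's theorem they do so uniformly on $[0,c]$, and \eqref{eq:stoploss} gives \eqref{eq:main} for $\Phi_c$. Monotone convergence extends it to $\mathcal C_0$. For affine functions equality holds, since $\E D_T(f^*)=\int_0^Tf^*\to\rho(f)$. This proves \eqref{eq:main}.

Finally, add to $D_T$ ancestors with intensity $1-h$ on $(T,\infty)$ whose descendants do not move. The resulting process $D'_T$ is blind and its mean measure is the Lebesgue measure on $(0,\infty)$, with respect to which $f^*$ is its own rearrangement. We have $D'_T(f^*)\ge D_T(f^*)$ and $\E D'_T(f^*)=\rho(f)$. Since the elements of $\mathcal C_0$ are non-decreasing, $\liminf_T\E\Phi(D'_T(f^*))$ is at least the right-hand side of \eqref{eq:main}.
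\end{proof}

\subsection{The extremal law for the number of points in a window}

Under \eqref{eq:LlogL}, for $\mu>0$, let $S_\mu^*$ be the sum of a Poisson number, with mean $\mu/\E Y$, of independent copies of $Y$.

\begin{Theorem}\label{thm:count}
Fix $\mu\in(0,\infty)$ and put $\eta_k:=\mu(1-h)h^{-k}$, so that the ladder counts $S_k:=L_{\eta_k,k}((k,\infty))$ have mean $\mu$.

\noindent$(i)$ Assume \eqref{eq:LlogL}. For every blind $N$ and every measurable $C$ with $\rho(C)=\mu$,
\begin{equation}\label{eq:count}
N(C)\cx S^*_\mu,\qquad\text{and}\qquad\nu_C(\Phi)\le\mu\,\frac{\E\Phi(Y)}{\E Y}\quad\text{for all }\Phi\in\mathcal C_0.
\end{equation}
Moreover, $\E\Phi(S_k)\to\E\Phi(S^*_\mu)$ for every convex $\Phi:\R\to\R$. Thus $S^*_\mu$ is the least upper bound, in the convex order, of the counts with mean $\mu$.

\noindent$(ii)$ If \eqref{eq:LlogL} fails, then $\P(S_k=0)\to1$, and no integrable random variable dominates all the $S_k$ in the convex order.
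\end{Theorem}

\begin{proof}
The rearrangement of $\one_C$ is $\one_{(0,\mu)}$. If $T=h^{-k}\mu$ and $s\in(hT,T)$, then $h^ns<\mu$ if and only if $n\ge k$. Hence $D_T((0,\mu))$ has the L\'evy measure $\nu^{(k)}:=\eta_k\P(Z^{(k)}\in\cdot\,,K_k>0)$, and so does $S_k$. The total mass of $\nu^{(k)}$ tends to $\mu(1-h)\kappa$.

Assume \eqref{eq:LlogL}. By the facts recalled in Section \ref{sec:yaglom}, $\nu^{(k)}$ converges in total variation to $\nu^*:=(\mu/\E Y)\P(Y\in\cdot)$, and therefore $S_k\to S^*_\mu$ in law. All these measures and variables have first moment $\mu$. Writing $\Phi_c(a)=a-a\wedge c$, we get $\nu^{(k)}(\Phi_c)\to\nu^*(\Phi_c)$ and $\E\Phi_c(S_k)\to\E\Phi_c(S^*_\mu)$. Both sequences are non-decreasing, by Steps 1 and 5 above. By monotone convergence, $\E\Phi(S_k)\to\E\Phi(S^*_\mu)$ for all convex $\Phi$, and
\begin{equation}\label{eq:limit}
(1-h)h^{-k}\,\E\Phi(Z^{(k)})\ \uparrow\ \frac{\E\Phi(Y)}{\E Y},\qquad\Phi\in\mathcal C_0.
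\end{equation}
Part $(i)$ now follows from Theorem \ref{thm:main}.

If \eqref{eq:LlogL} fails, then $\kappa=0$ and $\P(S_k=0)\to1$. Hence $\E\Phi_c(S_k)\to\mu$ for every $c$, whereas $\E\Phi_c(X)\to0$ as $c\to\infty$ for any integrable $X$.
\end{proof}

The next lemma, proved in Section \ref{sec:lemmas}, describes the constants $\mathfrak m_p:=\E Y^p/\E Y$.

\begin{Lemma}\label{le:moments}
$(i)$ If $p\ge2$ is an integer and $\E P^p<\infty$, then $\mathfrak m_p<\infty$. If $\E P^2<\infty$, then
\[
\mathfrak m_2=\frac{(1+h)\Var P}{h(1-h)^2}.
\]
If $P$ is Poisson distributed, then
\[
\mathfrak m_2=\frac{1+h}{(1-h)^2},\qquad\mathfrak m_3=\frac{1+6h+6h^2+2h^3}{(1+h)(1-h)^4}.
\]
$(ii)$ If $\E\mathrm e^{tP}<\infty$ for some $t>0$, then $\E\mathrm e^{\theta Y}<\infty$ for some $\theta>0$.
\end{Lemma}

\begin{Corollary}\label{cor:sharp}
Assume \eqref{eq:LlogL}, let $N$ be blind and let $\mu:=\rho(C)\in(0,\infty)$. Then
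\[
\P(N(C)=0)\le\mathrm e^{-\kappa(1-h)\mu},\qquad\log\E\mathrm e^{\theta N(C)}\le\mu\,\frac{\E\mathrm e^{\theta Y}-1}{\E Y}\quad(\theta\in\R),
\]
and, if $\E P^2<\infty$,
\[
\Var N(C)\le\frac{(1+h)\Var P}{h(1-h)^2}\,\mu.
\]
Each bound is approached by ladder processes, hence by classical Hawkes processes when $P$ is Poisson distributed.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{thm:count}$(i)$ to the convex functions $(1-a)_+$, $\mathrm e^{\theta a}$ and $(a-\mu)^2$.
\end{proof}

\section{Domination by a compound Poisson random measure}\label{sec:test}

Theorem \ref{thm:count} treats one window at a time. To control quantities such as $\max_i|N(C_i)-\rho(C_i)|$, one would like a single random measure with independent increments which dominates $N$. For a positive integrable random variable $W$, let
\[
\Pi_W:=\sum_iW_i\delta_{\xi_i},
\]
where $\{\xi_i\}$ is a Poisson process with mean measure $\rho/\E W$ and the $W_i$ are independent copies of $W$, independent of $\{\xi_i\}$. The mean measure of $\Pi_W$ is $\rho$. When $P$ has an exponential moment, Theorem \ref{thm:count} and Lemma \ref{le:moments} suggest that weights with exponential tails should suffice. They do not.

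\begin{Theorem}\label{thm:test}
Assume that $\E\mathrm e^{tP}<\infty$ for some $t>0$, and let $W\ge1$ be integrable.

\noindent$(i)$ If \eqref{eq:test} holds, there is $\beta>0$, depending only on the laws of $P$ and $W$, such that
\[
N(f)\cx\Pi_{\beta W}(f)
\]
for every blind $N$, every $r\ge1$ and every $\rho$-integrable $f:\X\to\R^r$.

\noindent$(ii)$ If \eqref{eq:test} fails, then for every $\beta>0$ there are a ladder process $N$ and a bounded, compactly supported $f\ge0$ such that $\E(N(f)-1)_+>\E(\Pi_{\beta W}(f)-1)_+$.
\end{Theorem}

\begin{Remark}
Condition \eqref{eq:test} fails whenever $W$ has an exponential moment. If $\P(W>x)=\exp(-x/(\log x)^\alpha)$ for large $x$, it holds if and only if $\alpha>1$. Both claims follow from
\[
\P(W>x)\le\E[W\one_{\{W>x\}}]\le\big(\E W^2\,\P(W>x)\big)^{1/2}.
\]
\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $\widehat W$ have the size-biased law of $W$, so that $\P(\widehat W>x)=\E[W\one_{\{W>x\}}]/\E W$. For a Lipschitz function $\Psi$ with $\Psi(0)=0$, the L\'evy measure $\nu'_f$ of $\Pi_{\beta W}(f)$ satisfies
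\begin{equation}\label{eq:levyPi}
\nu'_f(\Psi)=\int_\X\E\bigg[\frac{\Psi(\beta\widehat Wf(y))}{\beta\widehat W}\bigg]\rho(\dd y).
\end{equation}
For $p>0$, put $Q(p):=\inf\{x\ge1:\P(\widehat W>x)\le p\}$. Since $\widehat W\ge1$,
\begin{equation}\label{eq:Q}
\P(\widehat W>Q(p))\le p,\qquad\P(\widehat W\ge Q(p))\ge p\wedge1.
\end{equation}
For $x\ge1$, $Q(p)\le x$ is equivalent to $\P(\widehat W>x)\le p$. Hence, for any $A,\theta>0$,
\begin{equation}\label{eq:series}
\sum_{k\ge1}\frac1{Q(A\mathrm e^{-\theta k})}=\int_1^\infty\#\{k\ge1:\P(\widehat W>x)\le A\mathrm e^{-\theta k}\}\,\frac{\dd x}{x^2}.
\end{equation}
The cardinality differs from $\theta^{-1}\log(1/\P(\widehat W>x))$ by a bounded amount, or both are infinite. So the series converges if and only if \eqref{eq:test} holds.

\smallskip\noindent{\it Proof of Part $(i)$.}
List the individuals of $\T$ starting from the \emph{last} generation and ending with the root, in lexicographic order within each generation. Let $\mathrm{rk}(v)\in\{1,\ldots,Z\}$ be the position of $v$ in this list. For $n\ge0$, let $R_n$ be a random variable with law
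\[
\P(R_n=k):=h^{-n}\,\E\,\#\{v\in\T:|v|=n,\ \mathrm{rk}(v)=k\}.
\]
By Lemma \ref{le:moments}$(ii)$ we can choose $\theta>0$ with $A:=\kappa\E[Y\mathrm e^{\theta Y}]<\infty$. Since $\mathrm{rk}(v)\le Z^{(|v|)}$, relation \eqref{eq:limit} with $\Phi(a)=a\mathrm e^{\theta a}$ gives
\begin{equation}\label{eq:rank}
\P(R_n\ge k)\le h^{-n}\E\big[Z^{(n)}\one_{\{Z^{(n)}\ge k\}}\big]\le A\mathrm e^{-\theta k}\qquad\text{for all $n$ and $k$.}
\end{equation}
Let $\beta$ be the sum of the series \eqref{eq:series} and set $w_k:=\beta Q(A\mathrm e^{-\theta k})$. The sequence $(w_k)$ is non-decreasing and $\sum_{k\ge1}1/w_k=1$.

The variable $w_{R_n}$ is stochastically smaller than $\beta\widehat W$. Indeed, if $k$ is the first index with $w_k>x$, then by \eqref{eq:rank} and \eqref{eq:Q}
\[
\P(w_{R_n}>x)=\P(R_n\ge k)\le1\wedge A\mathrm e^{-\theta k}\le\P(\beta\widehat W\ge w_k)\le\P(\beta\widehat W>x).
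\]

Let $\Psi:\R^r\to\R$ be convex and Lipschitz, with $\Psi(0)=0$. As $\sum_{v\in\T}1/w_{\mathrm{rk}(v)}\le1$, convexity gives
\begin{equation}\label{eq:jensen}
\Psi\Big(\sum_{v\in\T}f(X_v)\Big)\le\sum_{v\in\T}\frac{\Psi(w_{\mathrm{rk}(v)}f(X_v))}{w_{\mathrm{rk}(v)}}.
\end{equation}
The ranks are functions of $\T$. Conditioning on $\T$ and using that $N$ is blind, we obtain
\[
\nu_f(\Psi)\le\sum_{n\ge0}h^n\int_\X\E\bigg[\frac{\Psi(w_{R_n}f(y))}{w_{R_n}}\bigg](\Lambda\pi_n)(\dd y),
\]
where all sums and integrals converge absolutely because $\rho(|f|)<\infty$. For each $a\in\R^r$, the map $w\mapsto\Psi(wa)/w$ is non-decreasing on $(0,\infty)$. We may therefore replace $w_{R_n}$ by $\beta\widehat W$, and \eqref{eq:levyPi} yields $\nu_f(\Psi)\le\nu'_f(\Psi)$.

Applying this to the functions $\Psi(y+\cdot)-\Psi(y)$ in Lemma \ref{le:interp}, we get $\E\Psi(N(f))\le\E\Psi(\Pi_{\beta W}(f))$ for all convex Lipschitz $\Psi$. Every convex function on $\R^r$ is an increasing limit of such functions, and the claim follows.

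\smallskip\noindent{\it Proof of Part $(ii)$.}
Put $b_k:=1/(\beta Q(\kappa h^k/2))$. By \eqref{eq:series}, $\sum_kb_k=\infty$. Choose $m$ with $s:=b_0+\cdots+b_m>2$, and let
\[
N:=L_{\eta,m},\qquad f:=\sum_{n=0}^mb_{m-n}\one_{(n,n+1)}.
\]
A family which reaches generation $m$ contributes at least $s$ to $N(f)$. Thus
\[
\nu_f(\Phi_1)\ge\eta\,\P(K_m>0)(s-1)\ge\eta\kappa h^m(s-1).
\]
On the other hand, $\Phi_1(a)\le a\one_{\{a>1\}}$ and $\rho((n,n+1))=\eta h^n$ for $n\le m$. By \eqref{eq:levyPi} and \eqref{eq:Q},
\[
\nu'_f(\Phi_1)\le\eta\sum_{k=0}^mh^{m-k}b_k\,\P(\beta b_k\widehat W>1)\le\eta\kappa h^m\,\frac s2.
\]
Both L\'evy measures are finite and proportional to $\eta$. Hence, as $\eta\downarrow0$,
\[
\E\Phi_1(N(f))=\nu_f(\Phi_1)+O(\eta^2),\qquad\E\Phi_1(\Pi_{\beta W}(f))=\nu'_f(\Phi_1)+O(\eta^2).
\]
Since $s-1>s/2$, the claim holds for small $\eta$.
\end{proof}

\section{Application to generalized compound Hawkes processes}\label{sec:compound}

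We attach to the points of $N$ independent copies of a mark $M$, independent of $N$, with $0<\E M^2<\infty$. Let $V(C)$ be the sum of the marks in $C$. For a sequence of processes $N_\ell$ and windows $C_\ell$, the laws of $P$ and $M$ are fixed and everything else may depend on $\ell$. All windows have positive finite mean. We write $\overline X:=(X-\E X)/\sqrt{\Var X}$, and $G$ denotes a standard Gaussian variable.

The L\'evy measure of $V(C)$ is $\nu_V:=\sum_{k\ge1}\nu_C(\{k\})\P(M_1+\cdots+M_k\in\cdot)$. Since $\Var N(C)=\sum_kk^2\nu_C(\{k\})\ge\rho(C)$,
\begin{equation}\label{eq:varlow}
\Var V(C)=\rho(C)\Var M+(\E M)^2\,\Var N(C)\ge\rho(C)\,\E M^2.
\end{equation}

\subsection{Gaussian approximation}

Let $d_W$ and $d_K$ be the Wasserstein and Kolmogorov distances, and put $d:=\max\{d_W,d_K\}$. If $X$ has law $\CP(\nu)$ and variance $\sigma^2\in(0,\infty)$, then
\begin{equation}\label{eq:BE}
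d(\overline X,G)\le\sigma^{-3}\int|a|^3\nu(\dd a).
\end{equation}
For $d_W$ this is \cite[Theorem 4.1]{KT}, a consequence of \cite{LPS}. For $d_K$ it is the Berry-Esseen inequality for Poisson random sums \cite{KS}, which extends to infinite $\nu$ by truncation.

\begin{Corollary}\label{cor:gauss}
Let the processes be blind.

\noindent$(i)$ If $\E P^2<\infty$, then $\overline{V_\ell(C_\ell)}\to G$ in law if and only if $\rho_\ell(C_\ell)\to\infty$.

\noindent$(ii)$ If $\E P^3<\infty$, then
\[
d\big(\overline{V(C)},G\big)\le\frac{\E|M|^3}{(\E M^2)^{3/2}}\,\frac{\mathfrak m_3}{\sqrt{\rho(C)}}.
\]
\end{Corollary}

\begin{proof}
For $\Phi\in\mathcal C_0$, convexity gives $\E\Phi(|M_1+\cdots+M_k|)\le\E\Phi(k|M|)$. By \eqref{eq:count}, with $Y$ and $M$ independent,
\begin{equation}\label{eq:marks}
\int\Phi(|a|)\nu_V(\dd a)\le\rho(C)\,\frac{\E\Phi(Y|M|)}{\E Y}.
\end{equation}
Part $(ii)$ follows from \eqref{eq:varlow}, \eqref{eq:BE} and \eqref{eq:marks} with $\Phi(a)=a^3$.

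For $(i)$, let $\sigma^2:=\Var V(C)$, which is finite by \eqref{eq:marks}. For $\varepsilon>0$, the choice $\Phi(a)=4(a-\varepsilon\sigma/2)_+^2$ gives
\[
\sigma^{-2}\int_{|a|>\varepsilon\sigma}a^2\nu_V(\dd a)\le\frac{4\,\E(Y|M|-\varepsilon\sigma/2)_+^2}{\E Y\,\E M^2}.
\]
If $\rho_\ell(C_\ell)\to\infty$, then $\sigma\to\infty$ by \eqref{eq:varlow} and the right-hand side tends to zero. This is the Lindeberg condition for infinitely divisible laws. Conversely, $\P(V(C)=0)\ge\P(N(C)=0)\ge\mathrm e^{-\rho(C)}$, and the atoms must vanish if the limit law is continuous.
\end{proof}

\subsection{Moderate deviations and concentration inequalities}

We say that $X$ satisfies $\mathbf S(\Delta)$ if the cumulants of $\overline X$ obey
\[
|\cum_m(\overline X)|\le\frac{m!}{\Delta^{m-2}},\qquad m\ge3.
\]
This is the Statulevi\v cius condition with $\gamma=0$. By \cite{SS,DE} (see also \cite[Section 4.2]{KT}), it implies
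\[
\P(|\overline X|\ge x)\le2\exp\Big(-\frac14\min\Big\{\frac{x^2}2,x\Delta\Big\}\Big),\qquad x\ge0,
\]
as well as Normal approximation with Cram\'er correction for $0\le x\le c_0\Delta$, where $c_0$ is an absolute constant. If $X_\ell$ satisfies $\mathbf S(\Delta_\ell)$, $a_\ell\to\infty$ and $a_\ell/\Delta_\ell\to0$, then $\overline{X_\ell}/a_\ell$ obeys a large deviation principle with speed $a_\ell^2$ and rate function $x^2/2$.

\begin{Corollary}\label{cor:mdp}
Assume that $P$ and $|M|$ have exponential moments. There is $c>0$, depending only on their laws, such that $V(C)$ satisfies $\mathbf S(c\sqrt{\rho(C)})$ for every blind $N$ and every window $C$.
\end{Corollary}

\begin{proof}
Choose $\theta>0$ with $A:=(\E\mathrm e^{\theta Y}-1)/\E Y<\infty$, and then $s>0$ with $\E\mathrm e^{s|M|}\le\mathrm e^\theta$. By \eqref{eq:count},
\[
\frac{s^m}{m!}\int|a|^m\nu_V(\dd a)\le\int(\mathrm e^{s|a|}-1)\nu_V(\dd a)\le\sum_{k\ge1}(\mathrm e^{\theta k}-1)\nu_C(\{k\})\le A\rho(C).
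\]
By \eqref{eq:varlow}, the claim holds with $c:=s\sqrt{\E M^2}\,\min\{1,s^2\E M^2/A\}$.
\end{proof}

\subsection{A counterexample for processes which are not blind}

\begin{Proposition}\label{prop:counter}
Assume $\E P^2<\infty$. There are a family law on $\R$, with $\P_x$ the translate of $\P_0$, and bounded intervals $B_\ell,C_\ell$ with $\Leb(B_\ell\cap C_\ell)\to\infty$, such that the generalized Hawkes processes $N_\ell$ with baselines $\one_{B_\ell}(x)\dd x$ satisfy
\[
\overline{N_\ell(C_\ell)}\to\xi-1\quad\text{in law},
\]
where $\xi$ is Poisson distributed with mean one.
\end{Proposition}

\begin{proof}
The variable $Z$ is unbounded and $\E Z^2<\infty$. Choose $2\le k_1<k_2<\cdots$ in its support so that, with $d_\ell:=1/\P(Z=k_\ell)$,
\[
k_\ell\ge\sum_{j<\ell}k_j^2,\qquad d_{\ell+1}\ge2d_\ell+k_\ell+1.
\]
Note that $k_\ell/d_\ell\to0$. Under $\P_x$, place the root at $x$. Given the tree, place the other individuals independently and uniformly in $x+d_j+(0,1)$ if $Z=k_j$ for some $j$, and in $x+(0,1)$ otherwise. Let
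\[
B_\ell:=(-d_\ell,k_\ell],\qquad C_\ell:=(0,d_\ell+k_\ell+1],
\]
so that $\Leb(B_\ell\cap C_\ell)=k_\ell$.

The number $\xi_\ell$ of families of size $k_\ell$ is Poisson distributed with mean $1+k_\ell/d_\ell\to1$, and all their non-root members fall in $C_\ell$. The non-root members of the families of size $k_j$, $j>\ell$, fall to the right of $C_\ell$. Consider $U_\ell:=N_\ell(C_\ell)-(k_\ell-1)\xi_\ell$. A family rooted at $x$ contributes to $U_\ell$ at most its size. It contributes nothing unless either $x\in(-1,k_\ell]$, or its size is $k_j$ with $j<\ell$ and $x\in(-1-d_j,-1]$. Therefore
\[
\Var U_\ell\le(k_\ell+1)\E Z^2+\sum_{j<\ell}k_j^2=O(k_\ell).
\]
Thus $(N_\ell(C_\ell)-\E N_\ell(C_\ell))/(k_\ell-1)$ differs from $\xi_\ell-\E\xi_\ell$ by a term which tends to zero in $L^2$. The claim follows.
\end{proof}

\section{Application to Hawkes processes}\label{sec:hawkes}

\subsection{Signed test functions and optimal dependence on the branching ratio}

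For Hawkes processes, the Markov structure allows us to treat signed test functions and to obtain the right order of the constants as $h\uparrow1$.

\begin{Theorem}\label{thm:hawkes}
Let $N$ be a Hawkes process with arbitrary baseline. Let $f:\X\to[-1,1]$ satisfy $0<\rho(|f|)<\infty$, and put $\sigma^2:=\Var N(f)$. Then
\begin{equation}\label{eq:twosided}
\frac{\rho(f^2)}{(1+\sqrt h)^2}\le\sigma^2\le\frac{\rho(f^2)}{(1-\sqrt h)^2},
\end{equation}
the variable $N(f)$ satisfies $\mathbf S\big((1-h)^2\sigma/7\big)$, and
\[
d\big(\overline{N(f)},G\big)\le\frac{26}{(1-h)^2\sigma}.
\]
\end{Theorem}

\begin{Remark}\label{re:opt}
Take $f=1$ and $\Lambda(\X)=1/(1-h)$. Then $\E N(f)=\sigma=(1-h)^{-2}$, so $\overline{N(f)}\ge-1$. Hence $d_K\ge\P(G<-1)$ and $d_W\ge\E(-1-G)_+$, for every $h$. The factor $(1-h)^{-2}$ is therefore optimal up to an absolute constant, for both distances.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:hawkes}]
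Put $\varepsilon:=1-h$ and $\phi(z):=\mathrm e^z-1-z$, and note that $|\phi(z)|\le\frac35|z|^2$ for complex $|z|\le\frac13$. Assume first that $\Lambda$, and hence $\rho$, is finite. Let $\|\cdot\|_2$ be the norm of $L^2(\rho)$.

We have $\rho=\Lambda+\rho\Gamma$, and $|\Gamma g|^2\le h\Gamma(|g|^2)$ by the Cauchy-Schwarz inequality. So, whatever the baseline,
\begin{equation}\label{eq:contraction}
\|\Gamma g\|_2\le\sqrt h\,\|g\|_2.
\end{equation}

Let $z\in\mathbb C$ with $|z|\le\varepsilon^2/4$, and let $t:=\varepsilon/3$. Then
\[
|z|+h(\mathrm e^t-1)\le\frac{\varepsilon^2}4+t-\frac{\varepsilon^2}3+\frac{\varepsilon^2}{15}\le t.
\]
The numbers $t_n:=\log\E\mathrm e^{|z|(K_0+\cdots+K_n)}$ satisfy $t_0=|z|$ and $t_{n+1}=|z|+h(\mathrm e^{t_n}-1)$. By induction $t_n\le t$, and so $\E\mathrm e^{|z|Z}\le\mathrm e^t$. We may therefore define
\[
w_z(x):=\E_x\exp\Big(z\sum_{v\in\T}f(X_v)\Big)-1,\qquad\zeta_z:=zf+\Gamma w_z,
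\]
and we have
\begin{equation}\label{eq:sup}
|\zeta_z|\le|z|+h\big(\E\mathrm e^{|z|Z}-1\big)\le\varepsilon/3.
\end{equation}
The children of the root form a Poisson process with mean measure $\Gamma(x,\cdot)$, so $w_z=\mathrm e^{\zeta_z}-1=\zeta_z+\phi(\zeta_z)$. Substituting this in the definition of $\zeta_z$ and iterating, we find
\begin{equation}\label{eq:fixed}
\zeta_z=zu+\sum_{n\ge1}\Gamma^n\phi(\zeta_z),\qquad\text{where }u:=\sum_{n\ge0}\Gamma^nf.
\end{equation}
Moreover, since $\Lambda=\rho-\rho\Gamma$,
\begin{equation}\label{eq:cgf}
\sum_{m\ge2}\frac{z^m}{m!}\cum_m(N(f))=\Lambda(w_z)-z\rho(f)=\rho(w_z-\Gamma w_z-zf)=\rho(\phi(\zeta_z)),
\end{equation}
and the series converges absolutely for $|z|\le\varepsilon^2/4$.

By \eqref{eq:sup} and \eqref{eq:fixed}, $\zeta_z=zu+O(|z|^2)$ uniformly on $\X$ as $z\to0$. Hence \eqref{eq:cgf} gives $\sigma=\|u\|_2$. Since $f=u-\Gamma u$, the bounds \eqref{eq:twosided} follow from \eqref{eq:contraction}.

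By \eqref{eq:sup}, $|\phi(\zeta_z)|\le\frac\varepsilon5|\zeta_z|$. Also $\sum_{n\ge1}h^{n/2}\le2/\varepsilon$. Thus \eqref{eq:contraction} and \eqref{eq:fixed} yield $\|\zeta_z\|_2\le|z|\sigma+\frac25\|\zeta_z\|_2$, that is, $\|\zeta_z\|_2\le\frac53|z|\sigma$. The modulus of \eqref{eq:cgf} is then at most $\frac53|z|^2\sigma^2$. Cauchy's estimate on the circle $|z|=\varepsilon^2/4$ gives
\begin{equation}\label{eq:cum}
\Big|\int a^m\nu_f(\dd a)\Big|=|\cum_m(N(f))|\le\frac53\,m!\,\sigma^2\Big(\frac4{\varepsilon^2}\Big)^{m-2},\qquad m\ge3.
\end{equation}

For a $\sigma$-finite baseline, take finite measures increasing to $\Lambda$. The mean measures and the L\'evy measures increase to $\rho$ and $\nu_f$. By monotone convergence, \eqref{eq:twosided} holds, and so does \eqref{eq:cum} for even $m$. Dominated convergence then gives \eqref{eq:cum} for odd $m$.

Since $\frac53\cdot4<7$, \eqref{eq:cum} implies $\mathbf S(\varepsilon^2\sigma/7)$. Finally,
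\[
\int|a|^3\nu_f(\dd a)\le\sigma\Big(\int a^4\nu_f(\dd a)\Big)^{1/2}\le\frac{\sqrt{640}\,\sigma^2}{\varepsilon^2},
\]
and we conclude by \eqref{eq:BE}.
\end{proof}

\subsection{Comparison with related work}

\subsubsection{Bounds in terms of the overlap}

Consider the setting of \cite{KT}, with baseline $\lambda\one_B$ on $\R^d$; we use the numbering of the arXiv version. Proposition \ref{prop:counter} shows that Corollaries 6.1 and 7.3 there cannot hold for all families and all pairs $(B,C)$. The gap is in the proof of Lemma 6.2 of \cite{KT}, where indicators raised to the power zero are treated as indicators. That lemma is true with $\min\{\Leb(B),\Leb(C)\}$ in place of $\Leb(B\cap C)$: the number $n_x$ of points of a family in $C-x$ satisfies $n_x\le Z$ and $\int n_x\dd x=Z\,\Leb(C)$. So this issue does not affect the cases $C\subseteq B$ and $B\subseteq C$, which include the applications to classical Hawkes processes made in \cite{KT}.

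For blind processes, Corollary \ref{cor:gauss} gives a bound for all $B$ and $C$. It replaces $\lambda\Leb(B\cap C)$ by $\rho(C)$, which is at least as large and may be large when $B\cap C$ is empty. For the counts of a Hawkes process, Theorem \ref{thm:hawkes} also replaces the constant $\E Z^3=(1+2h)(1-h)^{-5}$ of \cite{KT} by $26(1-h)^{-2}$. For exponential marks, \cite[Example 7.5]{KT} gives the Statulevi\v cius condition with $\gamma=1$, and hence moderate deviations on scales $o((\lambda\Leb(B\cap C))^{1/6})$. Corollary \ref{cor:mdp} reaches $o(\rho(C)^{1/2})$.

\subsubsection{Constant and locally stationary baselines}

For stationary Hawkes processes, Leblanc \cite{Le1} obtains exponential moment bounds which do not depend on the shape of the kernel, by a mass transport argument; see also \cite{Le2}. In the univariate case that argument gives $\log\E\mathrm e^{\theta N(C)}\le\rho(C)(\E\mathrm e^{\theta Z}-1)/\E Z$ for intervals $C$ and $\theta\ge0$. This forces $\Var N(C)\le(1-h)^{-2}\rho(C)$. By Corollary \ref{cor:sharp}, neither inequality extends to arbitrary baselines, and the optimal substitutes are obtained by replacing $Z$ with $Y$.

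Translation invariance also removes the obstruction of Theorem \ref{thm:test}. With a constant baseline one may take all the weights in \eqref{eq:jensen} equal to $Z$ and integrate over the position of the root.

For non-constant baselines, limit theorems and Wasserstein bounds are known in locally stationary regimes \cite{CMR,DGL}, and limit theorems are known for the exponential kernel with a large initial intensity \cite{GZ}. We are not aware of earlier bounds in terms of the mean alone which hold for all baselines, kernels and windows.

\subsubsection{Comparison inequalities}

Convex-type orderings of point processes and shot noise fields were developed in \cite{BY}. The comonotone bound \cite{MN} and Choquet's theorem \cite{Ch,Ko} are classical ingredients of our proof. The form of Theorem \ref{thm:main} is modelled on Talenti's comparison theorem for elliptic equations \cite{Ta}, with the dilation process in the role of the ball.

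\section{Conclusion}

For blind subcritical processes, the mean measure and the offspring law control the fluctuations wherever the ancestors are located. For a single window and under \eqref{eq:LlogL}, the exact cost of giving up stationarity is to replace the progeny of one ancestor by that of a Yaglom population. For all windows at once, and an offspring law with an exponential moment, the cost is described by the integral test \eqref{eq:test}.

We do not claim that the constants in Corollaries \ref{cor:gauss} and \ref{cor:mdp}, or the numerical constants in Theorem \ref{thm:hawkes}, are optimal. Multivariate Hawkes processes are covered, with any number of nodes, when every event has at most $h<1$ children on average. We have not determined the extremal law for a prescribed matrix of mean offspring numbers.

\section{Proofs of Lemmas \ref{le:mono}, \ref{le:choquet}, \ref{le:interp} and \ref{le:moments}}\label{sec:lemmas}

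\subsection{Proof of Lemma \ref{le:mono}}

Let $\mathcal F_n:=\sigma(K_0,\ldots,K_n)$. By the branching property, for fixed $K_0,\ldots,K_n$, the probability $\P(A\mid\mathcal F_{n+1})$ is a non-decreasing function of $K_{n+1}$. Two non-decreasing functions of one random variable are non-negatively correlated. Hence
\[
\E[K_{n+1}\one_A\mid\mathcal F_n]\ge\E[K_{n+1}\mid\mathcal F_n]\,\P(A\mid\mathcal F_n)=hK_n\P(A\mid\mathcal F_n).
\]
Taking expectations gives the claim.\qed

\subsection{Proof of Lemma \ref{le:choquet}}

Let $\xi_1,\ldots,\xi_r$ be independent, with a smooth density supported in $[1-\delta,1+\delta]$, where $0<\delta<1$. The function $j_\delta(t):=\E j(t_1\xi_1,\ldots,t_r\xi_r)$ is smooth on $(0,\infty)^r$, homogeneous of degree one and supermodular. Put $H_{ik}:=t_it_k\partial_i\partial_kj_\delta(t)$. Supermodularity gives $H_{ik}\ge0$ for $i\ne k$, and Euler's identity gives $\sum_kH_{ik}=0$. Therefore
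\[
\sum_{i,k}H_{ik}x_ix_k=-\frac12\sum_{i\ne k}H_{ik}(x_i-x_k)^2\le0,\qquad x\in\R^r.
\]
So $j_\delta$ is concave. Letting $\delta\downarrow0$ and using continuity, we see that $j$ is concave on $[0,\infty)^r$. At the interior point $\tau$ there is thus a linear form $\mathcal L$ with $j(t)\le j(\tau)+\mathcal L(t-\tau)$ for all $t$. The choices $t=0$ and $t=2\tau$ show that $\mathcal L(\tau)=j(\tau)$.\qed

\subsection{Proof of Lemma \ref{le:interp}}

Put $\bar\nu_t:=t\nu+(1-t)\nu'$. If the measures are finite, then
\[
\E\Psi(S_t)=\mathrm e^{-\bar\nu_t(\R^r)}\sum_{n\ge0}\frac1{n!}\int\Psi(a_1+\cdots+a_n)\,\bar\nu_t(\dd a_1)\cdots\bar\nu_t(\dd a_n).
\]
Since $\Psi$ has linear growth, we may differentiate term by term, and this gives the formula. In general, restrict both measures to $\{|a|>\delta\}$. This changes $S_t$ by at most $\int_{|a|\le\delta}|a|(\nu+\nu')(\dd a)$ in $L^1$. The increment $\Psi(S_t+a)-\Psi(S_t)$ is bounded by a constant times $|a|$, so dominated convergence applies as $\delta\downarrow0$.\qed

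\subsection{Proof of Lemma \ref{le:moments}}

The assumptions imply \eqref{eq:LlogL}. In both parts we use \eqref{eq:limit} and the fact that $Z^{(k+1)}$ is distributed as a sum of $P$ independent copies of $Z^{(k)}$.

\smallskip\noindent{\it Proof of Part $(i)$.}
Put $e_p(k):=\E(Z^{(k)})^p$. This is finite, because $\E P^p<\infty$ implies $\E Z^p<\infty$ \cite[Proposition 7.1]{KT}. With $(P)_i:=P(P-1)\cdots(P-i+1)$,
\[
e_p(k+1)=h\,e_p(k)+\sum_{\mathcal P}\E(P)_{|\mathcal P|}\prod_{I\in\mathcal P}e_{|I|}(k),
\]
where $\mathcal P$ runs over the partitions of $\{1,\ldots,p\}$ with at least two blocks. We have $e_1(k)=h^k/(1-h)$. If $e_i(k)=O(h^k)$ for all $i<p$, then the sum is $O(h^{2k})$, and so $h^{-k}e_p(k)$ is bounded. By induction on $p$, $\mathfrak m_p=(1-h)\lim_kh^{-k}e_p(k)$ is finite.

For $p=2$, we use $e_2(0)=(\Var P+1-h)/(1-h)^3$ and $\E(P)_2=\Var P-h(1-h)$ to get
\[
\lim_{k\to\infty}h^{-k}e_2(k)=e_2(0)+\frac{\E(P)_2}{h(1-h)^3}=\frac{(1+h)\Var P}{h(1-h)^3}.
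\]
In the Poisson case, $\E(P)_i=h^i$, $e_2(k)=h^k(1+h-h^{k+1})/(1-h)^3$ and $e_3(0)=(1+2h)/(1-h)^5$. Hence
\begin{align*}
\lim_{k\to\infty}h^{-k}e_3(k)&=\frac{1+2h}{(1-h)^5}+\sum_{k\ge0}\bigg(\frac{3h^{k+1}(1+h-h^{k+1})}{(1-h)^4}+\frac{h^{2k+2}}{(1-h)^3}\bigg)\\
&=\frac{1+6h+6h^2+2h^3}{(1+h)(1-h)^5}.
\end{align*}

\noindent{\it Proof of Part $(ii)$.}
Let $g$ be the probability generating function of $P$. There are $\delta,L>0$ such that $g(1+y)-1\le hy(1+Ly)$ for $0\le y\le\delta$, and $h':=h(1+L\delta)<1$. Choose $\theta>0$ with $\mathrm e^\theta(1+h'\delta)\le1+\delta$. The numbers $s_n:=\E\mathrm e^{\theta(K_0+\cdots+K_n)}$ satisfy $s_0=\mathrm e^\theta$ and $s_{n+1}=\mathrm e^\theta g(s_n)$. By induction $s_n\le1+\delta$, and so $\E\mathrm e^{\theta Z}\le1+\delta$.

Now put $y_k:=\E\mathrm e^{\theta Z^{(k)}}-1$. Then $y_0\le\delta$ and $y_{k+1}=g(1+y_k)-1\le hy_k(1+Ly_k)$. It follows first that $y_k\le\delta(h')^k$, and then that
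\[
h^{-k}y_k\le\delta\prod_{i\ge0}\big(1+L\delta(h')^i\big)<\infty.
\]
Relation \eqref{eq:limit} with $\Phi(a)=\mathrm e^{\theta a}-1$ completes the proof.\qed

\end{document}
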